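\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Asymptotic Sufficiency of Ranks near High Dimensional White Noise}
\vspace{.4cm}

\begin{quotation}
\noindent{\it Abstract:}
We ask how much power is lost when a $p$-dimensional time series of length $n$ is tested for white noise through its componentwise ranks. We construct a rank likelihood ratio that has mean one under every white noise, and bound its distance from the true likelihood ratio uniformly in $p$, without contiguity. It follows that the ranks are asymptotically sufficient, in the sense of Le Cam, for two classes of alternatives. The first allows any cross-sectional copula and nonlinear dynamics, provided that the Lipschitz constants of the log transition density sum to $o((\log n)^{-1/2})$. The second consists of Gaussian copula series with a well-conditioned correlation matrix and autocorrelation matrices whose Frobenius norms sum to $o((\log n)^{-3/2})$. Within either class, whatever can be detected with known margins can be detected by a rank test that is valid in finite samples. We then consider one dependent pair among $N=Kp^2$ lagged pairs, where $p\to\infty$, $\log N=o(n)$ and $K^2\log N=o(n^2)$. For otherwise independent components, a single rank test attains the exact power envelope for all shapes of dependence of H\"older smoothness above one. Below smoothness one, no test does.
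\end{quotation}

\section{Introduction}

Testing for white noise is a basic step in time series modeling, and in many applications the dimension $p$ is large relative to the length $n$. Chang, Yao and Zhou (2017) used the largest sample cross-correlation. Li et al.\ (2019) and Chang et al.\ (2026) used sums of squares, and Feng, Liu and Ma (2022) combined the two types.

Rank based tests avoid the moment conditions of these methods. Tsay (2020) used Spearman's rho. Chen, Song and Feng (2025), building on Han, Chen and Liu (2017) and Drton, Han and Shi (2020), studied the maximum of $N=Kp^2$ rank correlations over $K$ lags. They covered linear rank statistics and both non-degenerate and degenerate U-statistics, and allowed weak cross-sectional dependence. Feng (2026) also treats sum-type and combined versions. The optimality results of Chen, Song and Feng concern one alternative, a large maximal correlation, and identify the rate $(\log N/n)^{1/2}$ up to unspecified constants. They leave open a more basic question: {\it does the use of ranks cost any power in high dimensions, and which rank test is best?}

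In fixed dimension, the efficiency of rank tests is well understood. See H\'ajek, \v Sid\'ak and Sen (1999), and for time series Hallin, Ingenbleek and Puri (1985) and Hallin and Paindaveine (2004). Hoff, Niu and Wellner (2014) treat Gaussian copulas. This theory approximates a likelihood ratio under the null and transfers the approximation to the alternative by contiguity. That step is unavailable here. A signal must be strong to be found among $N$ candidates, so each single alternative is asymptotically singular to the null. H\'ajek (1974) proved a sufficiency theorem for fixed alternatives, but in the weaker sense of Bahadur slopes.

Let $\ve_1,\dots,\ve_n\in\mathbb R^p$ be the observations. We test
\[
H_0:\ \ve_1,\dots,\ve_n\text{ are independent and identically distributed.}
\]
Our benchmark is an {\it oracle}, who sees the data and knows the entire marginal law of $\ve_t$. The contributions of this paper are the following.

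\begin{enumerate}
\item We define a rank likelihood ratio whose mean is one under every white noise, and bound its divergence from the likelihood ratio of the oracle (Theorem \ref{th1}).
\item We prove that the ranks are asymptotically sufficient, with no condition on $p$, for weak Lipschitz dynamics under arbitrary cross-sectional dependence and for weakly autocorrelated, well-conditioned Gaussian copula series (Theorems \ref{th2}--\ref{th4}). Within these classes the result covers every pattern of dependence, whether sparse, dense or structured, and preserves sharp detection constants.
\item For one dependent pair of unknown position and shape, we find the exact power envelope under independent components, subject to the growth conditions in the abstract. One rank test attains it for all shapes of H\"older smoothness above one, and retains that power under every cross-sectional copula. Below smoothness one the envelope cannot be attained (Theorems \ref{th5} and \ref{th6}).
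\end{enumerate}

The normalization in our statistic is that of Cox's (1972) partial likelihood and Plackett's (1975) model for permutations. Henzi and Law (2024) used rank statistics with null mean one to test bivariate independence. The form of the envelope and our lower bound methods come from the Gaussian sequence model (Ingster and Suslina, 2003). At a fixed level, an omnibus test has good local power in only finitely many directions (Janssen, 2000). Inglot, Kallenberg and Ledwina (1998) showed, for goodness of fit, that this obstacle can disappear when the level tends to zero. In our problem the multiplicity $N$ plays that role.

Section 2 constructs the tests and states the sufficiency results. Section 3 compares power under a sparse alternative; the comparison is theoretical and we report no simulations. Section 4 concludes. The proofs are in Section 5.

\section{Rank based tests}

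Under the alternatives we consider, all $\ve_t$ have the same law, with continuous margins $F_1,\dots,F_p$ and copula $C$. Put $U_{t,i}=F_i(\ve_{t,i})$, so that the row $U_t$ has law $C$. Let $P$ be the law of $(U_1,\dots,U_n)$, and let $P_0=C^{\otimes n}$ be the corresponding white noise. The oracle observes $U$ and knows $C$. A rank procedure observes only the rows $R_1,\dots,R_n$ of
\[
R_{t,i}=\#\{s\le n:\ve_{s,i}\le\ve_{t,i}\}.
\]
We write $\KL$ for the Kullback--Leibler divergence and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Throughout, $n\ge3$.

\subsection{Rank likelihood ratios}

Suppose that, given $U_1,\dots,U_{t-1}$, the row $U_t$ has a positive density $f_t(U_1,\dots,U_{t-1};\cdot)$ with respect to $C$. For $s\ge t$ put
\[
f_{t,s}=f_t(U_1,\dots,U_{t-1};U_s),\qquad m_t=n-t+1 .
\]
The likelihood ratio of the oracle is $L=dP/dP_0=\prod_tf_{t,t}$.

A system of {\it weights} consists of positive variables $w_{t,s}$, $s\ge t$, where $w_{t,s}$ is a function $w_t$ of $(U_1,\dots,U_{t-1})$, of $U_s$, and of the unordered sample $\{U_1,\dots,U_n\}$. {\it Rank weights} are the special case $w_{t,s}=w_t(R_1,\dots,R_{t-1};R_s)$. Define
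\begin{equation}\label{Lhat}
\hat L_w=\prod_{t=1}^n\frac{w_{t,t}}{\bar w_t},\qquad \bar w_t=\frac1{m_t}\sum_{s=t}^nw_{t,s}.
\end{equation}
Imagine drawing the rows without replacement, with probabilities proportional to the weights. Then $\hat L_w/n!$ is the probability of obtaining the observed order. Hence the average of $\hat L_w$ over all $n!$ orders is one. For rank weights this gives
\begin{equation}\label{one}
\E\hat L_w=1\quad\text{under every distribution in }H_0,
\end{equation}
even if the margins are discrete.

The accuracy of $\hat L_w$ depends on the accuracy of the weights and on the following measure of serial dependence:
\[
\Delta=\sum_{t=1}^n\frac1{m_t}\sum_{s=t}^n(\E_Pf_{t,s}-1).
\]

\begin{theorem}\label{th1}
Let $\delta_{t,s}=\log(f_{t,s}/w_{t,s})$, and suppose that $|\delta_{t,s}|\le b$ for all $s\ge t$. Then, for a constant $B_b$ depending only on $b$,
\[
\KL(P\,\|\,\hat L_wP_0)\le B_b\Big(\Delta+\sum_{t=1}^n\E_P\delta_{t,t}^2\Big).
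\]
\end{theorem}

The errors $\delta_{t,t}$ enter only through their squares. Since ranks determine each $U_{t,i}$ to within about $n^{-1/2}$, the sum need not grow with $n$, even when $\log L$ does.

\subsection{Nonlinear alternatives}

The first condition places no restriction on $C$, which may be singular or have strong factors.

\begin{itemize}
\item[(C1)] Each $U_t$ has law $C$. There are $\lambda_{l,i}\ge0$ with $\sum_{l\ge0}\sum_{i\le p}\lambda_{l,i}\le\Lambda\le1/4$ such that, for every $t$ and all $u,u'\in([0,1]^p)^t$,
\[
|\log f_t(u_1,\dots,u_{t-1};u_t)-\log f_t(u'_1,\dots,u'_{t-1};u'_t)|
\le\sum_{l=0}^{t-1}\sum_{i=1}^p\lambda_{l,i}|u_{t-l,i}-u'_{t-l,i}|.
\]
\end{itemize}

\begin{theorem}\label{th2}
Suppose (C1) holds, and take $w_{t,s}=f_t(R_1/n,\dots,R_{t-1}/n;R_s/n)$. Then, for an absolute constant $B$,
\[
\TV(P,\hat L_wP_0)\le B\Lambda(\log n)^{1/2}.
\]
\end{theorem}

\paragraph{Example 1 (Additive dynamics).} Let
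\[
f_t(u_1,\dots,u_{t-1};y)=1+\sum_{k<t}\sum_{i,j}h_{ijk}(u_{t-k,i},y_j),
\]
where $h_{ijk}$ has integral zero and Lipschitz constant $\lambda_{ijk}$ in each variable. For every $C$, Condition (C1) holds with $\Lambda=4\sum\lambda_{ijk}$, provided this is at most $1/4$. The functions need not be monotone. With $d$ nonzero terms, each having $\lambda_{ijk}$ of order $(\log N/n)^{1/2}$, the bound tends to zero when $d^2\log N\log n=o(n)$.

\medskip
Up to the logarithm, the requirement on $\Lambda$ is necessary. This reflects the familiar loss of information caused by unknown margins.

\begin{proposition}\label{pr1}
Fix $\Lambda\in(0,1/4]$, let $p=2$, and let $C$ be the independence copula. There are sequences $P,P'$ satisfying (C1) for which $\TV(P,P')$ exceeds the total variation distance between their rank distributions by a positive constant, for all large $n$.
\end{proposition}

\subsection{Gaussian copula alternatives}

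For Gaussian copulas the sum over coordinates in (C1) can be replaced by a Euclidean norm. This admits much denser alternatives.

\begin{itemize}
\item[(C2)] The variables $Z_{t,i}=\Phi^{-1}(U_{t,i})$ form a stationary Gaussian series with autocorrelation matrices $\Gamma(l)$. The eigenvalues of $\Sigma=\Gamma(0)$ lie in $[1/\kappa,\kappa]$, and $\sum_{l\ge1}\|\Gamma(l)\|_F\le\Lambda$.
\end{itemize}

\begin{theorem}\label{th3}
Suppose (C2) holds. There are rank weights such that, for a constant $B$ depending only on $\kappa$,
\[
\TV(P,\hat L_wP_0)\le B\Lambda(\log n)^{3/2}.
\]
\end{theorem}

The log weights are obtained by evaluating $\log f_t$ at the normal scores $\Phi^{-1}\{R_{t,i}/(n+1)\}$, correcting the mean and truncating.

\paragraph{Example 2 (Sparse and dense autocorrelation).} Consider a first order autoregression or moving average with a small coefficient matrix. If $\Gamma(1)$ has $d$ nonzero entries of order $(\log p/n)^{1/2}$, the bound tends to zero when $d\log p=o(n/\log^3n)$. If $\|\Gamma(1)\|_F^2$ is of order $p/n$, the usual scale for sum-type tests, it tends to zero when $p=o(n/\log^3n)$.

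\subsection{Sufficiency and distribution-free tests}

A test is a statistic $\phi$ with values in $[0,1]$. Let $\bar\phi$ be its average over all orders of the rows. We call $\phi$ a level-$\alpha$ {\it permutation test} if $\bar\phi\le\alpha$. Such a test has level $\alpha$ under every distribution in $H_0$.

\begin{theorem}\label{th4}
Let $\mathcal A$ be a family of alternatives with the same copula $C$. Suppose that each $P\in\mathcal A$ has rank weights whose statistic (\ref{Lhat}), denoted by $\hat L_P$, satisfies $\TV(P,\hat L_PP_0)\le\epsilon$.
\begin{itemize}
\item[(i)] Given the ranks, draw $U^*$ from $P_0(\cdot\mid R)$. Under $P_0$ its law is $P_0$, and under each $P\in\mathcal A$ its law is within $2\epsilon$ of $P$ in total variation. Thus, for any loss with values in $[0,1]$, every oracle procedure has a rank version whose risk is larger by at most $2\epsilon$.
\item[(ii)] For every oracle test $\phi$ there is a level-$\alpha$ permutation test $\psi$, based on the ranks, such that
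\begin{equation}\label{power}
\E_P\psi\ge\E_P\phi-2\epsilon-\alpha^{-1}\E_{P_0}\phi\qquad(P\in\mathcal A).
\end{equation}
The last term can be omitted if $\phi$ is itself a level-$\alpha$ permutation test.
\item[(iii)] For a prior $\Pi$ on $\mathcal A$, let $\psi$ be the size-$\alpha$ permutation test that rejects for large values of $\int\hat L_P\,d\Pi(P)$. This one test satisfies the inequalities of (ii), averaged over $\Pi$, for every $\phi$.
\end{itemize}
\end{theorem}

Theorems \ref{th2} and \ref{th3} supply values of $\epsilon$ that do not depend on $p$. When $\epsilon\to0$, part (i) is asymptotic sufficiency at the same sample size. By part (ii), any subset of $\mathcal A$ that the oracle can detect with vanishing errors is detected by a rank test valid under all of $H_0$. In particular, max-type, sum-type and combined permutation tests have rank versions with asymptotically no less power on $\mathcal A$.

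\medskip\noindent{\bf Remark:} The tests in Theorem \ref{th4} are designed for a given family $\mathcal A$ and may depend on $C$. A wrong choice of $C$ can reduce the power of the tests in (ii) and (iii), but cannot invalidate their level. The test in the next section uses no knowledge of $C$.

\section{Power comparison}

We now turn to the sparsest alternative. Let $c$ be a copula density on $[0,1]^2$, and let $v=(i,j,k)$, with $i,j\le p$ and $k\le K$, be one of the $N=Kp^2$ positions. Define $P_{C,c,v}$ by
\[
f_t=1\quad(t\le k),\qquad f_t(u_1,\dots,u_{t-1};y)=c(u_{t-k,i},y_j)\quad(t>k).
\]
For every $C$ this is a stationary series with marginal copula $C$, in which $(U_{t-k,i},U_{t,j})$ has density $c$. Put
\[
I(c)=\iint c\log c,\qquad z_n(c)=\frac{nI(c)-\log N}{\{2nI(c)\}^{1/2}} .
\]
For $0<\nu\le2$, let $\|\cdot\|_{(\nu)}$ be the H\"older norm of order $\nu$, including the supremum norm. Let $\mathcal C(\nu,M)$ be the set of copula densities $c=e^g$ with
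\[
0<\|g\|_{(\nu)}\le M\min(1,\|g\|_{L^2}).
\]
This restricts the shape of $g$ and allows its amplitude to be arbitrarily small. We use the following growth condition.

\begin{itemize}
\item[(C3)] As $n\to\infty$, we have $p\to\infty$ and $K^2\log N=o(n^2)$.
\end{itemize}

For integers $l\ge0$ and $J\ge1$, let $\mathcal W_{l,J}$ be the set of continuous functions on $[0,1]^2$ that are bilinear on each cell of the regular $J\times J$ grid and whose values at the nodes lie in $2^ln^{-1/2}\{0,\pm J^{-2},\pm2J^{-2},\dots,\pm1\}$. For $h\in\mathcal W_{l,J}$, let $\hat L_{h,v}$ be the statistic (\ref{Lhat}) with weights $1$ for $t\le k$ and
\[
w_{t,s}=\exp h(R_{t-k,i}/n,\,R_{s,j}/n)\qquad(t>k).
\]
Define
\[
\mathcal B_n=\frac1N\sum_v\sum_{l\ge0}\sum_{J\ge1}\frac{2^{-l-1-J}}{|\mathcal W_{l,J}|}\sum_{h\in\mathcal W_{l,J}}\hat L_{h,v}.
\]
The test $T_\alpha$ rejects if $\mathcal B_n\ge\alpha^{-1}\log N$. Otherwise it spends the unused level by rejecting with probability $\alpha(1-1/\log N)$. By (\ref{one}) and Markov's inequality, it has level $\alpha$ under all of $H_0$ whenever $N\ge3$. It does not depend on $C$, $c$, $\nu$ or $M$.

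\begin{theorem}\label{th5}
Suppose (C3) holds. Fix $\nu\in(1,2]$ and $M$, and let $c_n\in\mathcal C(\nu,M)$ satisfy $z_n(c_n)\to z\in[-\infty,\infty]$. If $z$ is finite, assume also that $\log N=o(n)$.
\begin{itemize}
\item[(i)] With the infimum taken over all copulas $C$ and all positions $v$,
\[
\liminf_n\ \inf_{C,v}\ \E_{C,c_n,v}T_\alpha\ge\alpha+(1-\alpha)\Phi(z).
\]
\item[(ii)] Let $C$ be the independence copula. Every sequence of oracle tests with $\E_{P_0}\phi_n\le\alpha$, even one designed for $c_n$, satisfies
\[
\limsup_n\ \min_v\ \E_{C,c_n,v}\phi_n\le\alpha+(1-\alpha)\Phi(z).
\]
\end{itemize}
\end{theorem}

Thus the detection boundary is $nI(c)=\log N$, also when $\log N$ is proportional to $n$. Under independent components and $\log N=o(n)$, with power measured at the least favorable position, $T_\alpha$ is asymptotically most powerful against all these shapes at once. Knowledge of the margins and of the shape would not improve it.

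The smoothness threshold is sharp, apart from the case $\nu=1$, which we leave open.

\begin{theorem}\label{th6}
Suppose (C3) holds, $\log N=o(n)$, $0<\nu<1$, and $C$ is the independence copula. There is $M$ with the following property. For every sequence of oracle tests with $\E_{P_0}\phi_n\le\alpha$, there are $c_n\in\mathcal C(\nu,M)$ such that
\[
z_n(c_n)\to\infty,\qquad \limsup_n\ \min_v\ \E_{C,c_n,v}\phi_n\le\alpha .
\]
A level-$\alpha$ oracle test designed for $c_n$ has power tending to one at every position.
\end{theorem}

\paragraph{Example 3 (Maxima of rank correlations).} The following first order calculation is only an illustration. Let $c(x,y)=1+2a\cos(\pi rx)\cos(\pi r'y)$ with $a\to0$. The boundary of Theorem \ref{th5} is $na^2\sim2\log N$ for all fixed positive integers $r,r'$. The kernels of Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$ and $\tau^*$ have eigenvalues proportional to $(rr')^{-2}$. The leading terms of these statistics therefore reach the critical values of Chen, Song and Feng (2025) only at $na^2\sim2(rr')^2\log N$. For U-shaped dependence, $(r,r')=(2,1)$, this is four times the sample size, while the population values of Spearman's rho and Kendall's tau are zero.

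\section{Conclusion}

For the weak alternatives of Theorems \ref{th2} and \ref{th3}, reducing a time series to its ranks loses asymptotically no information, whatever the dimension. For a single dependent pair of smoothness above one, adapting to the shape of the dependence is also free, in the sense of Theorem \ref{th5}.

Two limitations remain. Theorem \ref{th3} does not cover dense alternatives with $\|\Gamma(1)\|_F^2$ of order $p/n$ when $p$ is of order $n$ or larger. Also, although one statistic (\ref{Lhat}) needs only $O(n^2)$ evaluations of the weights, integrating it over a complicated prior can be expensive, as it is for the oracle.

\section{Proof of Theorems}

We write $\E$ for $\E_P$ and $\E_0$ for $\E_{P_0}$. The constant $B$ may change from line to line. It is absolute in the proof of Theorem \ref{th2}, depends only on $\kappa$ in the proof of Theorem \ref{th3}, and depends only on $(\nu,M)$ in Section \ref{sparse}. We use the entropy inequality
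\begin{equation}\label{DV}
\E_PX\le\KL(P\|Q)+\log\E_Qe^X .
\end{equation}

\subsection{Proof of Theorems on Sufficiency}

\subsubsection{Proof of Theorem \ref{th1}}

Let $\mathcal G_t$ be generated by the unordered sample and by $U_1,\dots,U_t$. Under $P_0$, given $\mathcal G_{t-1}$, the row $U_t$ is uniform on the $m_t$ remaining rows. The partial products in (\ref{Lhat}) therefore form a $P_0$-martingale.

Use the $f_{t,s}$ themselves as weights, and put $P^\circ=\hat L_fP_0$. Under $P^\circ$ the unordered sample has its null law. Given $\mathcal G_{t-1}$, the next row is chosen with probabilities proportional to $f_{t,s}$. Since $L/\hat L_f=\prod_t\bar f_t$,
\begin{equation}\label{first}
\KL(P\|P^\circ)=\sum_t\E\log\bar f_t\le\sum_t(\E\bar f_t-1)=\Delta .
\end{equation}

Write $\delta_t=\delta_{t,t}$ and $\rho_t=\bar w_t/\bar f_t$. Then
\[
\rho_t=\E^\circ(e^{-\delta_t}\mid\mathcal G_{t-1}),\qquad \hat L_f/\hat L_w=\prod_te^{\delta_t}\rho_t .
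\]
Put $\lambda=e^{-b}/2$. On $[-b,b]$ the function $1+\lambda(1-e^{-x})$ is at least $1/2$. Its logarithm vanishes at zero, has derivative $\lambda$ there, and has a bounded second derivative. Hence, for some $A=A(b)$,
\[
e^{\lambda x-Ax^2}\le1+\lambda(1-e^{-x})\qquad(|x|\le b).
\]
It follows that
\[
\E^\circ\big(e^{\lambda\delta_t-A\delta_t^2}\rho_t^\lambda\mid\mathcal G_{t-1}\big)
\le\{1+\lambda(1-\rho_t)\}\rho_t^\lambda\le e^{\lambda(1-\rho_t+\log\rho_t)}\le1 .
\]
So $X=\lambda\log(\hat L_f/\hat L_w)-A\sum_t\delta_t^2$ satisfies $\E^\circ e^X\le1$. By (\ref{DV}) and (\ref{first}), $\E X\le\Delta$. Therefore
\[
\KL(P\|\hat L_wP_0)=\KL(P\|P^\circ)+\E\log\frac{\hat L_f}{\hat L_w}
\le\Big(1+\frac1\lambda\Big)\Delta+\frac A\lambda\sum_t\E\delta_t^2 .
\]
This completes the proof. \hfill$\square$

\begin{lemma}\label{le1}
Let $H_t=f_t(U_1,\dots,U_{t-1};\cdot)-1$, and suppose that it is bounded. Let $D_i=\max_t|R_{t,i}/n-U_{t,i}|$. With the inner product of $L^2(C)$,
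\[
\E H_t=0,\qquad \E f_{t,s}-1=\E\langle H_t,H_s\rangle\quad(s\ge t),\qquad n\E D_i^2\le\Delta+\log3 .
\]
\end{lemma}

\begin{proof}
The first identity says that $U_t$ has law $C$. For the second, condition on $U_1,\dots,U_{s-1}$ and use $\int H_t\,dC=\int H_s\,dC=0$. Massart's (1990) inequality gives $P_0(nD_i^2>x)\le2e^{-2x}$, so $\E_0\exp(nD_i^2)\le3$. The variable $D_i$ depends only on the unordered sample, so it has the same law under $P^\circ$ and $P_0$. Now apply (\ref{DV}) and (\ref{first}).
\end{proof}

\subsubsection{Proof of Theorem \ref{th2}}

Put $\lambda_l=\sum_i\lambda_{l,i}$. The oscillation of $\log f_t$ is at most $\Lambda$ and $f_t$ is a density, so $f_t\le e^{1/4}<4/3$. For two pasts $u,u'$,
\begin{equation}\label{infl}
\|f_t(u;\cdot)-f_t(u';\cdot)\|_\infty\le\frac43\sum_{l\ge1}\lambda_l\,1\{u_{t-l}\ne u'_{t-l}\}.
\end{equation}
Define $\pi_0=1$ and $\pi_j=\sum_{l=1}^j\lambda_l\pi_{j-l}$. Then $\sum_{j\ge1}\pi_j\le\Lambda/(1-\Lambda)\le4\Lambda/3$.

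Take two histories up to time $r$ that differ only at time $r$, and continue them by a maximal coupling at each step. By (\ref{infl}) and induction, they differ at time $r+j$ with probability at most $\pi_j$. Using (\ref{infl}) again, for $r<t$ the martingale difference
\[
H_{t,r}=\E(H_t\mid U_1,\dots,U_r)-\E(H_t\mid U_1,\dots,U_{r-1})
\]
has norm at most $\frac43\sum_{l=1}^{t-r}\lambda_l\pi_{t-r-l}=\frac43\pi_{t-r}$. Since $H_t=\sum_{r<t}H_{t,r}$, orthogonality gives
\[
\sum_{s\ge t}|\E\langle H_t,H_s\rangle|\le\frac{16}9\sum_{s\ge t}\sum_{r<t}\pi_{t-r}\pi_{s-r}\le4\Lambda^2 .
\]
By Lemma \ref{le1}, $\Delta\le4\Lambda^2(1+\log n)$.

By (C1), $|\delta_{t,s}|\le\sum_{l,i}\lambda_{l,i}D_i\le1/4$. The Cauchy--Schwarz inequality and Lemma \ref{le1} give $\sum_t\E\delta_{t,t}^2\le\Lambda^2(\Delta+\log3)$. Theorem \ref{th1} and Pinsker's inequality complete the proof. \hfill$\square$

\subsubsection{Proof of Proposition \ref{pr1}}

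Fix a smooth function $\zeta$ with compact support in $(0,1/2)^2$, with integral zero in each variable and $\|\zeta\|_{L^2}=1$. Let $c_\tau(x,y)=1+a\zeta(x-\tau,y)$, and let the pairs $(U_{t-1,1},U_{t,2})$ be independent with density $c_\tau$. The two remaining entries are independent and uniform. For a small fixed $a>0$ and all small $\tau$, Condition (C1) holds.

Choose a smooth function $\chi$ that vanishes at $0$ and $1$ and equals one near the first coordinate projection of the support of $\zeta$. For small $\eta$, the map $x\mapsto x+\eta\chi(x)$ is increasing. It sends the uniform density to some density $r_\eta$. Applied to the first coordinate, it sends $c_0(x,y)$ to $c_\eta(x,y)r_\eta(x)$.

In the smooth family $c_\tau r_\eta$, with $U_{n,1}$ also given density $r_\eta$, the parameters $(0,0)$ and $(\eta,\eta)$ therefore have the same rank distribution. The two scores at the origin have disjoint supports, so the information matrix is diagonal, with entries $I_1,I_2>0$. Take $\tau=n^{-1/2}$ and $\eta=\tau I_1/(I_1+I_2)$. By local asymptotic normality, the total variation distance between $(0,0)$ and $(\tau,0)$ tends to $2\Phi(\sqrt{I_1}/2)-1$. The distance between their rank distributions is at most the distance between $(\eta,\eta)$ and $(\tau,0)$. Its limit has $I_1I_2/(I_1+I_2)$ in place of $I_1$, and is strictly smaller. \hfill$\square$

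\subsubsection{Proof of Theorem \ref{th3}}

\begin{lemma}\label{le2}
Let $X=(X_1,\dots,X_m)$ be a centered Gaussian vector divided into blocks, with covariance matrix $S$.
\begin{itemize}
\item[(i)] If $S\preceq r\,\mathrm{diag}(S_{11},\dots,S_{mm})$, then $\E\prod_ig_i(X_i)\le\prod_i\{\E g_i(X_i)^r\}^{1/r}$ for all $g_i\ge0$.
\item[(ii)] If the eigenvalues of $S$ lie in $[1/r,r]$, then $\var F\le r^2\sum_i\E\var(F\mid X_j,\,j\ne i)$ for all square integrable $F=F(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is Theorem 1 of Chen, Dafnis and Paouris (2015). Part (ii) is the spectral gap of the Gaussian Gibbs sampler (Amit, 1996), and we recall the argument. For $F=\sum_ib_i^\top X_i$, the sum on the right is $\sum_ib_i^\top\{(S^{-1})_{ii}\}^{-1}b_i\ge|b|^2/r\ge r^{-2}\var F$. Let $Q_i$ be the $i$th conditional expectation, acting on linear functions. We have shown that $\sum_i(I-Q_i)\succeq r^{-2}I$. On the Wiener chaos of order $d\ge1$, that conditional expectation acts as $Q_i^{\otimes d}\preceq Q_i\otimes I^{\otimes(d-1)}$. So the same bound holds on every chaos.
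\end{proof}

We may assume that $\Lambda(\log n)^{3/2}$ is smaller than a constant depending on $\kappa$, since otherwise the theorem is trivial.

\medskip\noindent{\bf Step I: the conditional densities.}
Let $Y_t=\Sigma^{-1/2}Z_t$. Put $\gamma_0=0$ and $\gamma_l=\|\cov(Y_{t+l},Y_t)\|_F$ for $l\ne0$, so that $\sum_{l\in\mathbb Z}\gamma_l\le2\kappa\Lambda\le1/2$. The covariance matrix of $(Y_1,\dots,Y_n)$ is within $1/2$ of the identity in operator norm. That of $(Z_1,\dots,Z_n)$ thus has eigenvalues in $[1/(2\kappa),2\kappa]$.

Expand the inverse covariance matrix of the past in a Neumann series. This gives
\[
\mu_t:=\E(Y_t\mid Y_1,\dots,Y_{t-1})=\sum_{l=1}^{t-1}A_{t,l}Y_{t-l},\qquad \|A_{t,l}\|_F\le a_l:=\sum_{d\ge1}(\gamma^{*d})_l ,
\]
where $\gamma^{*d}$ is a convolution power and $\sum_la_l\le B\Lambda$. The matrix $M_t=\cov(\mu_t)$ has trace at most $B\Lambda^2$. With $\Omega_t=(I-M_t)^{-1}$,
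\[
q_{t,s}:=\log f_{t,s}=\tfrac12\log\det\Omega_t+Y_s^\top\Omega_t\mu_t-\tfrac12Y_s^\top(\Omega_t-I)Y_s-\tfrac12\mu_t^\top\Omega_t\mu_t .
\]
This is a constant plus a sum of forms $Z_u^\top QZ_v$ whose norms $\|Q\|_F$ add up to at most $B\Lambda$. Hence $\var\,q_{t,s}\le B\Lambda^2$. Each of the four terms has mean $O(\Lambda^2)$; for the second, the bound is $B\sum_{l\ge1}a_l\gamma_{s-t+l}$. Hypercontractivity for quadratic polynomials now gives $P(|q_{t,s}|>1/4)\le Be^{-1/(B\Lambda)}$. So the event $G=\{|q_{t,s}|\le1/4\text{ for all }s\ge t\}$ satisfies
\begin{equation}\label{G}
P(G^c)\le Bn^2e^{-1/(B\Lambda)}\le B\Lambda .
\end{equation}

Next we bound $\Delta$. Let $W$ be the standardized vector $(Y_1,\dots,Y_{t-1})$. Let $\varphi_A$ be the joint Gaussian density of two standard vectors with cross-covariance $A$. For $A=\cov(Y_t,W)$ and $A'=\cov(Y_s,W)$, a Gaussian integral gives
\[
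\E f_{t,s}=\int\frac{\varphi_A\varphi_{A'}}{\varphi_0}=\det(I-AA'^\top)^{-1}.
\]
Here $AA'^\top=\cov(\mu_t,Y_s)$ has nuclear norm at most $\sum_{l\ge1}a_l\gamma_{s-t+l}$. Hence $\sum_{s\ge t}|\E f_{t,s}-1|\le B\Lambda^2$, and $\Delta\le B\Lambda^2\log n$.

\medskip\noindent{\bf Step II: the normal scores.}
Let $\hat Z_{t,i}=\Phi^{-1}\{R_{t,i}/(n+1)\}$ and $e_{t,i}=\hat Z_{t,i}-Z_{t,i}$. The variable $e_{t,i}$ depends only on column $i$. It has mean zero by the symmetry $Z\mapsto-Z$, and $|e_{t,i}|\le|Z_{t,i}|+B(\log n)^{1/2}$.

The covariance matrix of a single column is at most $2I$. By Lemma \ref{le2}(i), the empirical distribution function $\hat F$ of $U_{1,i},\dots,U_{n,i}$ obeys the binomial Chernoff bounds with $n/2$ in place of $n$. Take a union bound over the points $j/n$ and use monotonicity. With probability at least $1-Bn^{-4}$,
\[
|\hat F(x)-x|\le B\{\min(x,1-x)\log n/n\}^{1/2}+B\log n/n\qquad(0\le x\le1).
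\]
Let $V=\min(U_{t,i},1-U_{t,i})$, and recall that $(\Phi^{-1})'(x)\le B/\min(x,1-x)$. On the above event, if $V\ge B_1\log n/n$ for a large constant $B_1$, then $e_{t,i}^2\le B\log n/(nV)$. In the remaining cases use the crude bound on $|e_{t,i}|$. Integration gives $\E e_{t,i}^2\le B\log^2n/n$.

Apply Lemma \ref{le2} with the columns as blocks. For $X=\sum_jb_je_{t,j}$, part (ii) gives $\E X^2\le B|b|^2\log^2n/n$. Each $e_{t,j}$ is centered and sub-Gaussian with variance parameter $B\log n$, so part (i) gives $(\E X^4)^{1/2}\le B|b|^2\log n$.

Suppose that $|X'|\le\sigma\{|\xi|+B(\log n)^{1/2}\}$ for a standard normal $\xi$, which may depend on $X$. Splitting at $|\xi|=4(\log n)^{1/2}$ yields
\begin{equation}\label{prod}
\E(XX')^2\le B\sigma^2\{\log n\,\E X^2+n^{-2}(\E X^4)^{1/2}\}\le B\sigma^2|b|^2\frac{\log^3n}n .
\end{equation}

Now write
\[
\hat Z_u^\top Q\hat Z_v-Z_u^\top QZ_v=e_u^\top QZ_v+Z_u^\top Qe_v+e_u^\top Qe_v .
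\]
In each of the three forms $x^\top Qy$, the terms involving column $i$ add up to
\[
x_i(Qy)_i+y_i(Q^\top x)_i-Q_{ii}x_iy_i .
\]
The second moment of this expression bounds the $i$th expected conditional variance in Lemma \ref{le2}(ii). Each of its terms is covered by (\ref{prod}), with $\sigma^2|b|^2\le B\sum_j(Q_{ij}^2+Q_{ji}^2)$. Summing over $i$ gives
\begin{equation}\label{bil}
\var(\hat Z_u^\top Q\hat Z_v-Z_u^\top QZ_v)\le B\|Q\|_F^2\log^3n/n .
\end{equation}

\medskip\noindent{\bf Step III: the weights.}
Define $\hat q_{t,s}$ by replacing $Z$ with $\hat Z$ in $q_{t,s}$ and adding a constant, independent of $s$, such that $\E\hat q_{t,t}=\E q_{t,t}$. By (\ref{bil}) and Minkowski's inequality,
\[
\E(\hat q_{t,t}-q_{t,t})^2\le B\Lambda^2\log^3n/n .
\]
Let $\log w_{t,s}$ be the point of $[-1/4,1/4]$ nearest to $\hat q_{t,s}$. These are rank weights.

Define auxiliary weights by $w'_{t,s}=w_{t,s}$ if $|q_{t,s}|\le1/4$, and $w'_{t,s}=f_{t,s}$ otherwise. Their errors are at most $\min(1/2,|\hat q_{t,s}-q_{t,s}|)$ in absolute value. By Theorem \ref{th1} and Pinsker's inequality,
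\[
\epsilon':=\TV(P,\hat L_{w'}P_0)\le B\Lambda(\log n)^{3/2}.
\]
The probability densities $\hat L_w$ and $\hat L_{w'}$ agree on $G$. Their total variation distance is therefore at most $\E_0(\hat L_{w'}1_{G^c})\le P(G^c)+\epsilon'$. Together with (\ref{G}), this proves the theorem. \hfill$\square$

\subsubsection{Proof of Theorem \ref{th4}}

Under $P$, the density of $U^*$ is $\E_0(L\mid R)$. Since $\hat L_P$ is a function of $R$,
\[
\E_0|L-\E_0(L\mid R)|\le2\E_0|L-\hat L_P|,
\]
which proves (i).

For (ii), let $\phi'=\E_0(\phi\mid R)$, with $\phi'=0$ on rank matrices of $P_0$-probability zero. Put $\psi=\phi'\,1\{\bar\phi'\le\alpha\}$. This is a level-$\alpha$ permutation test. Under $\hat L_PP_0$ the symmetric statistic $\bar\phi'$ has its null law. Hence
\begin{equation}\label{hat}
\E_0(\hat L_P\psi)\ge\E_0(\hat L_P\phi)-P_0(\bar\phi'>\alpha)\ge\E_P\phi-\epsilon-P_0(\bar\phi'>\alpha).
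\end{equation}
The last probability is at most $\alpha^{-1}\E_0\phi$. By exchangeability, $\bar\phi'=\E_0(\bar\phi\mid R)$, so it is zero if $\bar\phi\le\alpha$. Finally, $\E_P\psi\ge\E_0(\hat L_P\psi)-\epsilon$.

By the Neyman--Pearson lemma on each permutation orbit, the test in (iii) maximizes $\int\E_0(\hat L_P\psi)\,d\Pi(P)$ among level-$\alpha$ permutation tests. It therefore satisfies (\ref{hat}) averaged over $\Pi$, and (iii) follows. \hfill$\square$

\subsection{Proof of Theorems on Sparse Alternatives}\label{sparse}

Write $L_{c,v}=\prod_{t>k}c(U_{t-k,i},U_{t,j})$. For $c=e^g\in\mathcal C(\nu,M)$ put $a=\|g\|_{(\nu)}\le M$. Since $I(c)=\iint(ge^g-e^g+1)$, we have $a^2/B\le I(c)\le Ba^2$.

\begin{lemma}\label{le3}
Let $0<\nu\le2$ and $c\in\mathcal C(\nu,M)$. Under $P_{C,c,v}$, uniformly in $C$ and $v$,
\[
\Delta\le Ba^2\log n,\qquad \E\log L_{c,v}=(n-k)I(c),\qquad \var\log L_{c,v}\le Bna^2 .
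\]
Suppose also that (C3) holds and $z_n(c_n)\to z$, with $\log N=o(n)$ if $z$ is finite. Then, whenever $r_n=o\{(nI(c_n)+\log N)^{1/2}\}$,
\[
P_{C,c_n,v}(\log L_{c_n,v}>\log N+r_n)\to\Phi(z)
\]
uniformly in $C$ and $v$.
\end{lemma}

\begin{proof}
The series consists of $k$ independent stationary Markov chains. Since $c\ge e^{-M}$, their transition operator has norm at most $1-e^{-M}$ on centered functions in $L^2(C)$. Thus the absolute autocovariances of any real or Hilbert valued function of $U_t$ sum to at most $B$ times its variance. As $\|H_t\|\le Ba$, Lemma \ref{le1} gives the bound on $\Delta$.

Given the past, the conditional mean and the conditional variance of $g(U_{t-k,i},U_{t,j})$ are functions of $U_{t-k,i}$ bounded by $Ba^2$. For the mean, this holds because it equals $\int(ge^g-e^g+1)\,dy$. The sums of these functions over $t$ therefore have variance at most $Bna^4$. Hence $\log L_{c,v}-(n-k)I(c)$ is a martingale with increments bounded by $2a$, plus a centered term of variance at most $Bna^4$. This proves the assertions on the mean and variance.

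If $z=\pm\infty$, the last assertion follows from Chebyshev's inequality, because (C3) gives $K\log N/n=o\{(\log N)^{1/2}\}$. If $z$ is finite, then $nI(c_n)\sim\log N\to\infty$ and $a\to0$. The expected conditional variance is $2I(c_n)\{1+O(a)\}$. So the predictable variation divided by $2nI(c_n)$ tends to one in probability, and the martingale central limit theorem applies.
\end{proof}

\begin{lemma}\label{le4}
Let $C$ be the independence copula, and let $\mathcal V=\{(i,j,k):i\le p/2<j,\ k\le K\}$. Let $L_v$ be the average of $L_{c,v}$ under some prior on $c$, and put $P_v=L_vP_0$. For $\eta>0$, let $\beta$ be the average over $\mathcal V$ of $P_v(L_v>\eta|\mathcal V|)$. If $\E_0\phi\le\alpha$, then
\[
\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\E_{P_v}\phi\le\alpha+(1-\alpha)\beta+(\eta+B/p)^{1/2}.
\]
\end{lemma}

\begin{proof}
Regard each factor of $L_{c,v}$ as an edge between two entries of the data matrix. For $v\ne v'$ in $\mathcal V$, the union of the two edge sets has no cycles or repeated edges. Indeed, if the pairs of columns differ, each component has at most two edges. If they coincide, two consecutive edges shift time by $k-k'\ne0$. Integrating out leaves, and using the uniform margins of a copula, gives $\E_0L_vL_{v'}=1$.

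Let $\tilde L$ be the average of $L_v1\{L_v\le\eta|\mathcal V|\}$, so that $\E_0\tilde L=1-\beta$. The diagonal terms contribute at most $\eta$ to its null variance. Terms with disjoint columns are independent. The remaining pairs form a fraction at most $B/p$, and each has covariance at most one. Thus the variance is at most $\eta+B/p$. The average power is at most $\beta+\E_0(\phi\tilde L)$, which gives the result.
\end{proof}

\subsubsection{Proof of Theorem \ref{th5}}

Part (ii) follows from Lemma \ref{le4}, with $\eta=1/\log N$, and Lemma \ref{le3}.

Part (i) is immediate if $z=-\infty$. Otherwise $T:=na^2\ge(\log N)/B$ for large $n$. Choose $l$ with $a\le2^ln^{-1/2}<2a$, and put $J=\lceil T^{1/(2\nu+2)}\rceil$. Bilinear interpolation and rounding give $h\in\mathcal W_{l,J}$ with $\|h-g\|_\infty\le BaJ^{-\nu}$. For the corresponding weights, $|\delta_{t,s}|\le3M$ and
\[
|\delta_{t,t}|\le Ba(J^{-\nu}+D_i+D_j).
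\]
By Theorem \ref{th1} and Lemmas \ref{le1} and \ref{le3},
\[
\E\log(L_{c_n,v}/\hat L_{h,v})\le B\{T^{1/(\nu+1)}+a^2\log n\}=o(T^{1/2}),
\]
because $\nu>1$ and $a\le M$. The negative part of this logarithm has expectation at most $\E(\hat L_{h,v}/L_{c_n,v})=1$. So the logarithm is $o_P(T^{1/2})$.

Since $|\mathcal W_{l,J}|=(2J^2+1)^{(J+1)^2}$, the coefficient of $\hat L_{h,v}$ in $N\mathcal B_n$ is at least
\[
\exp\{-BT^{1/(\nu+1)}\log T\}=\exp\{-o(T^{1/2})\}.
\]
Consequently, uniformly in $C$ and $v$,
\[
\log\mathcal B_n\ge\log L_{c_n,v}-\log N-o_P(T^{1/2}).
\]
By Lemma \ref{le3}, the event $\mathcal B_n\ge\alpha^{-1}\log N$ has probability at least $\Phi(z)-o(1)$. On its complement the test rejects with probability $\alpha-o(1)$. This proves (i). \hfill$\square$

\subsubsection{Proof of Theorem \ref{th6}}

Put $\ell=\log N$, and fix $\gamma$ with $1/2<\gamma<1/(1+\nu)$. Take $\zeta$ from the proof of Proposition \ref{pr1}. Let $c_0=1+a_n\zeta$, with $a_n>0$ chosen so that $nI(c_0)=\ell-\ell^\gamma$. Then $a_n\to0$ and $na_n^2\sim2\ell$. Choose integers $J$ with $\ell J^{-2\nu}\sim2\ell^\gamma$.

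Divide $(1/2,1)^2$ into $J^2$ equal squares. On each square place a translate of $a_nJ^{-\nu}\zeta(J\,\cdot)$, multiplied by an independent uniform sign. Adding these functions to $c_0$ gives copula densities $c_\sigma$, indexed by the vector $\sigma$ of signs. For large $n$ they all lie in $\mathcal C(\nu,M)$, where $M$ depends only on $\zeta$ and $\nu$. The supports are disjoint, so
\[
nI(c_\sigma)=nI(c_0)+\{1+o(1)\}\tfrac12na_n^2J^{-2\nu}=\ell+\{1+o(1)\}\ell^\gamma .
\]
Thus $z_n(c_\sigma)\to\infty$ uniformly in $\sigma$.

Fix $v\in\mathcal V$, and write the mixture likelihood ratio as $L_v=L_{c_0,v}Q_v$. The $n-k$ lagged pairs are independent given $\sigma$. Since $c_\sigma=c_0$ on the support of $\log c_0$, the variable $L_{c_0,v}$ has the same law under $c_\sigma$ as under $c_0$. By Lemma \ref{le3},
\[
\log L_{c_0,v}\le\ell-\ell^\gamma+O_P(\ell^{1/2}).
\]
For independent sign vectors $\sigma,\sigma'$,
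\[
\E_{P_v}Q_v=\E_{\sigma,\sigma'}\big(1+a_n^2J^{-2\nu-2}\sigma^\top\sigma'\big)^{n-k}\le\exp(B\ell^{2\gamma}/J^2).
\]
Here $J^2$ is of order $\ell^{(1-\gamma)/\nu}$, and $(1-\gamma)/\nu>\gamma$. So the exponent is $o(\ell^\gamma)$. By Markov's inequality, $\log L_v\le\ell-\ell^\gamma/2$ with $P_v$-probability tending to one, uniformly in $v$.

Lemma \ref{le4}, with $\eta=1/\ell$, now bounds the power averaged over $(\sigma,v)$ by $\alpha+o(1)$. Some pair $(\sigma,v)$ has no larger power, and we take $c_n=c_\sigma$. On the other hand, the oracle test that rejects when $N^{-1}\sum_vL_{c_n,v}\ge1/\alpha$ has level $\alpha$, and its power tends to one by Lemma \ref{le3}. \hfill$\square$

\section*{References}
\begin{footnotesize}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. {\it Ann. Statist.} 24, 122--140.
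\item Chang, J., He, J., Li, W. and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.
\item Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. {\it Biometrika} 104, 111--127.
\item Chen, D., Song, F. and Feng, L. (2025). Rank based tests for high dimensional white noise. {\it Statist. Sinica} 35. arXiv:2204.08402.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\it Adv. Math.} 280, 643--689.
\item Cox, D. R. (1972). Regression models and life-tables. {\it J. Roy. Statist. Soc. B} 34, 187--220.
\item Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. {\it Ann. Statist.} 48, 3206--3227.
\item Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
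\item Feng, L., Liu, B. and Ma, Y. (2022). Testing for high-dimensional white noise. Preprint.
\item H\'ajek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. {\it Ann. Statist.} 2, 75--83.
\item H\'ajek, J., \v Sid\'ak, Z. and Sen, P. K. (1999). {\it Theory of Rank Tests}, 2nd ed. Academic Press.
\item Hallin, M., Ingenbleek, J.-F. and Puri, M. L. (1985). Linear serial rank tests for randomness against ARMA alternatives. {\it Ann. Statist.} 13, 1156--1181.
\item Hallin, M. and Paindaveine, D. (2004). Rank-based optimal tests of the adequacy of an elliptic VARMA model. {\it Ann. Statist.} 32, 2642--2678.
\item Han, F., Chen, S. and Liu, H. (2017). Distribution-free tests of independence in high dimensions. {\it Biometrika} 104, 813--828.
\item Henzi, A. and Law, M. (2024). A rank-based sequential test of independence. {\it Biometrika} 111, 1169--1186.
\item Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. {\it Bernoulli} 20, 604--622.
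\item Inglot, T., Kallenberg, W. C. M. and Ledwina, T. (1998). Vanishing shortcoming of data driven Neyman's tests. In {\it Asymptotic Methods in Probability and Statistics}. North-Holland.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Janssen, A. (2000). Global power functions of goodness of fit tests. {\it Ann. Statist.} 28, 239--253.
\item Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise. {\it Ann. Statist.} 47, 3382--3412.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it Ann. Probab.} 18, 1269--1283.
\item Plackett, R. L. (1975). The analysis of permutations. {\it Appl. Statist.} 24, 193--202.
\item Tsay, R. S. (2020). Testing serial correlations in high-dimensional time series via extreme value theory. {\it J. Econometrics} 216, 106--117.
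\end{list}
\end{footnotesize}

\end{document}
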